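# How the Penalty Determines the Size of Branch-and-Bound Trees for $\ell_0$-Penalized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-Bound solvers for $\ell_0$-penalized problems now accept a general convex penalty $h$. We ask how this penalty affects the size of their trees, in the worst case over losses and matrices with $m$ rows and $n$ columns. We prove that exact resolution takes polynomially many nodes for every fixed $m$ if and only if the conjugate of $h$ never equals the weight of the $\ell_0$ term. Otherwise, four rows force exponential trees. Under an absolute tolerance $\varepsilon>0$, the exponential case splits into two classes, apart from one degenerate configuration. In the first class, branching on leverage scores restores a polynomial size, which is $n^{\Theta(m^2/\varepsilon)}$ for the ridge and elastic-net penalties and small $\varepsilon$. In the second, which contains the Big-M constraint, trees remain exponential under every branching rule. We also obtain the order of the exponent under a relative tolerance.

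## 1 Introduction

Many estimators in machine learning and signal processing are defined through the problem
$$p^\star=\min_{x\in\mathbb R^n}\ f(Ax)+\sum_{i=1}^n g(x_i),\qquad g=\lambda\|\cdot\|_0+h,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\lambda>0$. We assume that the loss $f$ and the penalty $h$, which may take the value $+\infty$, satisfy:

- **(H0)** *$f$ is closed, convex, bounded below and finite near the origin.*
- **(H1)** *$h$ is closed, convex, even and coercive, with $h(0)=0$ and $\operatorname{dom}h\ne\{0\}$.*

Dedicated Branch-and-Bound (BnB) solvers were first built for ridge and Big-M penalties, see, e.g., [7]. Elvira, Guyard and Herzet [4] extended them to every penalty obeying (H1). They showed that the work done at a node is described by three scalars $\tau,\mu,\kappa$ attached to the pair $(h,\lambda)$. Once the penalty can be chosen freely, a second question arises: *how does the number of nodes depend on it?* We study this question for $n\gg m$, the shape of the datasets used in [4].

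Several earlier results bear on this regime. For binary linear programs, Jeroslow [8] showed that one constraint can force an exponential tree. Dey, Dubey and Molinaro [3] proved that random programs with few constraints have polynomial trees. Encz, Mastrolilli and Vercesi [5] obtained polynomial trees for knapsack and scheduling problems under a relative tolerance.

For sparse ridge problems, Askari, d'Aspremont and El Ghaoui [1] bounded the root gap in terms of the rank of $A$. Yi and Li [14] sharpened this analysis for the cardinality-constrained problem and proved it NP-hard at rank two. These two works do not bound trees. Polynomial trees are obtained in [10, 13] for strengthened formulations of problems that become separable once a few continuous variables are fixed, a property that (1) lacks. To our knowledge, no earlier work determines the tree size of (1) as a function of $h$.

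**Contributions.** We give three results.

First, we characterize the pairs $(h,\lambda)$ for which exact trees are polynomial in $n$: they are those with $h^\star(\tau)<\lambda$. This condition says that the convex envelope of $g$ stays uniformly below $g$ away from the origin. The penalties whose relaxation looks weakest thus have the smallest trees.

Second, we determine which of the remaining pairs become polynomial under a positive absolute tolerance. The answer depends on the behavior of $h$ at $\mu$. For a given $h$, it covers all values of $\lambda$ but at most one.

Third, we find the order of the exponent for the usual penalties, as summarized in Table 1. Our upper bounds hold for every loss and every matrix. Our lower bounds use least squares and hold for every branching rule.

| Penalty $h(x)$ | Exact | Absolute tolerance $\varepsilon$ | Relative tolerance $\varepsilon$ |
|---|---|---|---|
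| $\sigma\lvert x\rvert$ | $\sim n^m/m!$ | $\sim n^m/m!$ | $\sim n^m/m!$ |
| $\frac\sigma p\lvert x\rvert^p$ with $p>1$, or $\sigma\lvert x\rvert+\frac{\sigma'}2x^2$ | $2^{\Theta(n)}$ | $n^{\Theta(m^2/\varepsilon)}$ | $n^{\Theta(m/\sqrt\varepsilon)}$ |
| $\frac\sigma2x^2+\eta(\lvert x\rvert\le M)$ with $\lambda<\frac\sigma2M^2$ | $2^{\Theta(n)}$ | $n^{\Theta(m^2/\varepsilon)}$ | $n^{\Theta(m/\sqrt\varepsilon)}$ |
| $\frac\sigma2x^2+\eta(\lvert x\rvert\le M)$ with $\lambda>\frac\sigma2M^2$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $n^{\Theta(m/\varepsilon)}$ |
| $\eta(\lvert x\rvert\le M)$, or $\sigma\lvert x\rvert+\eta(\lvert x\rvert\le M)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $n^{\Theta(m/\varepsilon)}$ |

*Table 1. Worst-case number of leaves of a smallest tree, for fixed $m\ge4$, small enough $\varepsilon>0$ and $n\to\infty$. Hidden constants depend only on $(h,\lambda)$.*

**Outline.** Section 2 fixes the notation. Section 3 defines the size of a tree and three classes of penalties. Section 4 states the results, and Section 5 applies them to standard penalties. The proofs are in the appendices.

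## 2 Notations and Conventions

The columns of $A$ are $a_1,\dots,a_n$. The indicator $\eta(\cdot)$ equals $0$ when its argument is true and $+\infty$ otherwise. We write $\omega^\star$, $\omega^{\star\star}$ and $\partial\omega$ for the conjugate, biconjugate and subdifferential of a function $\omega$, and $[t]_+=\max(t,0)$.

The pair $(h,\lambda)$ is fixed and satisfies (H1). An *instance* is a pair $(f,A)$ satisfying (H0). In all upper bounds, $m$ may be replaced by the rank of $A$.

## 3 Some Key Quantities for BnB Complexity

### 3.1 Convex Relaxation

The parameters of [4] are
$$\tau=\sup\{z\ge0:h^\star(z)\le\lambda\},\qquad \mu=\sup\partial h^\star(\tau),\qquad\kappa=\sup\partial h(\mu),$$
with $\mu=+\infty$ if $\partial h^\star(\tau)=\emptyset$, and $\kappa=+\infty$ if $\mu=+\infty$. It is proved in [4, Section 4 and Appendix C] that $0<\tau<+\infty$, $\mu>0$, $h^\star(\tau)\le\lambda$, and
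$$g^\star=[h^\star-\lambda]_+,\qquad g^{\star\star}(x)=\begin{cases}\tau|x|&\text{if }|x|\le\mu,\\ h(x)+\lambda&\text{if }|x|\ge\mu.\end{cases}\tag{2}$$
Since $h$ is closed and convex, we also have $h\le g^{\star\star}\le g\le h+\lambda$.

A *node* is a pair $\nu=(\mathcal S_0,\mathcal S_1)$ of disjoint subsets of $\{1,\dots,n\}$. The other indices are *free*. The bound at $\nu$ is
$$r^\nu=\min_{x}\ f(Ax)+\sum_i\tilde g^\nu_i(x_i),\qquad \tilde g_i^\nu=\begin{cases}\eta(\cdot=0)&\text{if } i\in\mathcal S_0,\\ h+\lambda&\text{if } i\in\mathcal S_1,\\ g^{\star\star}&\text{if } i\text{ is free.}\end{cases}\tag{3}$$
We denote by $r$ the bound at the root $(\emptyset,\emptyset)$. The minima in (1) and (3) are attained by closedness and coercivity.

### 3.2 Trees and Certificates

A tree grows from the root by *splits*. A split on a free index creates two children, which put this index in $\mathcal S_0$ and in $\mathcal S_1$ respectively.

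**Definition 1.** Let $\varepsilon\ge0$. A node is *open* if $r^\nu<p^\star-\varepsilon$. A *certificate* is a tree with no open leaf. We denote by $T_\varepsilon(m,n)$ the maximum, over instances of size $m\times n$, of the least number of leaves of a certificate. We also set
$$\theta_\varepsilon(m)=\limsup_{n\to\infty}\frac{\log T_\varepsilon(m,n)}{\log n}.$$

A node without free indices is never open, so $T_\varepsilon(m,n)\le2^n$. Padding with zero rows or columns shows that $T_\varepsilon$ is nondecreasing in $m$ and $n$.

Any BnB run that uses (3), or its dual, and stops with a gap at most $\varepsilon$ has built a certificate. A screening test [2, 6] amounts to a split with one child pruned, so counting such tests as free changes our lower bounds by a factor $O(n)$ at most. Conversely, best-first search splits only open nodes until its tree is a certificate.

### 3.3 Three Classes of Penalties

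Our analysis rests on the *excess function* and its infimum:
$$e(x)=h(x)+\lambda-\tau x,\qquad\delta=\inf_{\mathbb R}e=\lambda-h^\star(\tau)\in[0,\lambda].$$
The function $e$ is convex, is at least $\lambda$ on $(-\infty,0]$, and equals $g-g^{\star\star}$ on $(0,\mu)$. If $\mu<+\infty$, then $\delta=0$, the zeros of $e$ form a compact interval with right endpoint $\mu$, and $\tau\in\partial h(\mu)$. If $\mu=+\infty$, then $h\le\tau|\cdot|$, so $h$ is $\tau$-Lipschitz. In both cases, $e$ is nonincreasing on $(-\infty,\mu)$.

**Definition 2.** The pair $(h,\lambda)$ is

- *linear* if $\delta>0$;
- *soft* if $\delta=0$ and either $\mu=+\infty$, or $\kappa<+\infty$ and $\tau$ is an endpoint of $\partial h(\mu)$;
- *rigid* if $\mu<+\infty$ and at least one of the following holds:
  - **(R1)** $\tau$ lies in the interior of $\partial h(\mu)$;
  - **(R2)** $\kappa=+\infty$ and $e(\mu/2)>0$.

These classes are disjoint. The only pairs outside them satisfy $\mu<+\infty=\kappa$ and $e(\mu/2)=0$, and we call them *degenerate*. For such a pair, $h$ is affine with slope $\tau$ on $[\mu/2,\mu]$ and infinite beyond $\mu$. Hence $h$ determines $\lambda=\tau\mu-h(\mu)$, and each penalty has at most one degenerate value of $\lambda$.

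## 4 Characterization of the Tree Size

### 4.1 Exact Resolution

We begin with linear pairs, for which every branching rule gives a polynomial tree.

**Proposition 1.** *If $(h,\lambda)$ is linear and $K=\lceil m\lambda/\delta\rceil$, every tree that splits only open nodes has at most $\sum_{j\le K}\binom nj$ leaves. Moreover, every pair $(h,\lambda)$ satisfies $T_\varepsilon(m,n)\ge\binom nm$ for $0\le\varepsilon<\lambda$.*

The two statements are proved in Appendices B.1 and C.1. For $h=\sigma|\cdot|$ we have $\delta=\lambda$, and both bounds are equivalent to $n^m/m!$. This penalty is therefore asymptotically the best of all.

The next result shows that no other class is polynomial.

**Proposition 2.** *If $(h,\lambda)$ is not linear, then $T_0(4,n)\ge2^{\lfloor n/2\rfloor-3}$.*

The proof is in Appendix C.3. Jeroslow's construction needs nonzero entries to have a single preferred value, which fails when $e$ vanishes on an interval or only at infinity. We use instead columns lying at widely separated scales.

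### 4.2 Absolute Tolerance

A positive tolerance separates soft pairs from rigid ones.

**Proposition 3.** *If $(h,\lambda)$ is soft, then for all $m\ge1$ and $\varepsilon>0$ there is $K$ such that $T_\varepsilon(m,n)\le(n+1)^K$ for all $n$.*

**Proposition 4.** *If $(h,\lambda)$ is rigid, there is $\varepsilon_0>0$ such that $T_{\varepsilon_0}(3,n)\ge2^{\lfloor n/2\rfloor-2}$ for all $n$. Under (R1), one also has $T_{\varepsilon_0}(1,2k+1)\ge\binom{2k+1}k$ for all $k\geq 1$.*

We prove Proposition 3 in Appendix B.2 and Proposition 4 in Appendices C.2 and C.4. The branching rule behind Proposition 3 collects in $\mathcal S_1$ a bounded number of columns that represent all free columns with small coefficients. The corresponding variables can then absorb the error made by rounding a relaxed solution, and softness makes this correction cheap.

When $h$ has positive curvature at $\mu$, the exponent can be determined.

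**Proposition 5.** *Assume that $\mu<+\infty$, that $h$ is $C^2$ near $\mu$, and that $h''(\mu)>0$. There are $c,C>0$ depending only on $(h,\lambda)$ such that, for all $m\ge1$ and $0<\varepsilon\le c$,*
$$c\,\frac{m^2}\varepsilon\ \le\ \theta_\varepsilon(m)\ \le\ C\,m^2\Big(\frac1\varepsilon+\log 2m\Big).$$

The proof is in Appendices B.3 and C.2. For the ridge penalty and $\varepsilon\le m\lambda/4$, it gives the explicit bound
$$\theta_\varepsilon(m)\le\frac{5m^2\lambda}{2\varepsilon}+5m\log_2(2m).\tag{4}$$

### 4.3 Relative Tolerance

Solvers often stop on a relative gap. We define $\theta_\varepsilon^{\rm rel}(m)$ as in Definition 1, but restrict to losses $f\ge0$ and call a node open when $r^\nu<(1-\varepsilon)p^\star$. As for the knapsack problem [5], trees are then always polynomial. The exponent still distinguishes three behaviors.

**Proposition 6.** *Every pair satisfies $\theta^{\rm rel}_\varepsilon(m)\le\lceil m/\varepsilon\rceil$. For each $m$ and all small enough $\varepsilon>0$, up to factors depending only on $(h,\lambda)$,*
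$$\theta^{\rm rel}_\varepsilon(m)\asymp\begin{cases}m&\text{if }(h,\lambda)\text{ is linear},\\ m/\sqrt\varepsilon&\text{under the hypotheses of Proposition 5},\\ m/\varepsilon&\text{under (R1)}.\end{cases}$$

Appendix D contains the proof.

## 5 Application to Standard Penalties

Table 1 follows from the values of $\tau,\mu,\kappa$ listed in [4, Table 1]. Its first row is linear, the next two satisfy the hypotheses of Proposition 5, and the last two satisfy (R1). Two families change class along a regularization path.

**Ridge with a box.** Let $h(x)=\frac\sigma2x^2+\eta(|x|\le M)$, the penalty of [7]. The pair is soft for $\lambda<\frac\sigma2M^2$ and satisfies (R1) for $\lambda>\frac\sigma2M^2$. At equality, $e(x)=\frac\sigma2(x-M)^2$ on $[-M,M]$, so (R2) holds. The value of $\lambda$ at which the formulas of [4] change is thus also the value at which trees become exponential under a fixed tolerance.

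**Huber penalty.** Let $h^\star(z)=\frac12z^2+\eta(|z|\le\sigma)$. The pair is linear for $\lambda>\sigma^2/2$ and soft otherwise. At $\lambda=\sigma^2/2$, the triple $(\tau,\mu,\kappa)=(\sigma,+\infty,+\infty)$ and the envelope $g^{\star\star}=\sigma|\cdot|$ are those of the $\ell_1$ penalty. Exact trees are nevertheless exponential, so the envelope alone does not determine the tree size.

These comparisons concern $h$ as a modeling choice. Adding a box that leaves $p^\star$ unchanged can only raise the bounds (3), and therefore preserves every certificate. The extra cost of a box comes from instances where it is active.

## 6 Conclusion

With a fixed number of rows, the worst-case size of BnB trees for (1) can be read from the scalar function $e$. Exact trees are polynomial precisely when $\inf e>0$. Otherwise, the behavior of $e$ near $\mu$ decides whether an absolute tolerance restores a polynomial size. One case remains open: degenerate pairs are exponential at $\varepsilon=0$ by Proposition 2, but we have not determined their behavior under a positive absolute tolerance.

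## Appendix A. Technical Material

### A.1 Counting and Rounding

**Lemma 1.** *Give each index a default side, $\mathcal S_0$ or $\mathcal S_1$. If each leaf of a tree has at most $K$ indices fixed against their default, the tree has at most $\sum_{j\le K}\binom nj\le(n+1)^K$ leaves.*

*Proof.* Two leaves disagree on the index split at their last common ancestor. Their sets of non-default indices are therefore distinct. ∎

Given a node $\nu$ and a vector $x$ vanishing on $\mathcal S_0$, we call a free index $j$ *fractional* if $0<|x_j|<\mu$. We set
$$P^\nu(x)=f(Ax)+\sum_{i\in\mathcal S_1}\big(h(x_i)+\lambda\big)+\sum_{j\text{ free}}g(x_j)\ \ge\ p^\star.$$
By (2), $P^\nu(x)$ exceeds the objective of (3) by the sum of $e(|x_j|)\le\lambda$ over the fractional indices. The next lemma is the usual Shapley–Folkman argument, as in [1, 14].

**Lemma 2.** *Problem (3) has a minimizer with at most $m$ fractional indices. In particular, $p^\star\le r+m\lambda$.*

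*Proof.* Take a minimizer with the fewest fractional indices. If there are more than $m$, some nonzero $d\in\ker A$ is supported on them. The objective is affine along $d$ while these entries stay fractional, hence constant by minimality. Orient $d$ so that some magnitude decreases, and move until a magnitude reaches $0$ or $\mu$. This gives a minimizer with fewer fractional indices, a contradiction. The last claim follows by evaluating $P^\nu$ at the root. ∎

### A.2 Critical Indices

The following lemma uses the dual inequality underlying screening tests [2, 6], in the way reduced costs are used in [3].

**Lemma 3.** *Assume $\delta=0$. Let $I=[0,+\infty)$ if $\mu=+\infty$. Otherwise, let $I$ be a compact interval whose interior contains the zeros of $e$. There is an integer $Q\le C_0m$, with $C_0$ depending only on $(h,\lambda,I)$, with the following property. In any instance, after changing the signs of some columns, one can declare some indices critical and give the others a default side so that, at every open node:*

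*a. at most $Q$ noncritical indices are fixed against their default;*

*b. for each minimizer $x$ of (3), at most $Q$ critical indices $i\in\mathcal S_1$ have $x_i\notin I$.*

*Proof.* There are $\omega_0\in(0,\tau)$ and $c_0>0$ such that
$$e(x)-\omega_0|x|\ge c_0\qquad\text{for all }x\notin I.\tag{5}$$
If $\mu=+\infty$, this follows from $e(x)\ge\lambda+\tau|x|$ for $x<0$. Otherwise, $e$ is convex, vanishes inside $I$ and is positive at its endpoints, so $e(x)/(1+|x|)$ is bounded away from zero outside $I$.

Let $\hat x$ minimize (3) at the root. Since $f\circ A$ is continuous at $0$, the sum rule gives $z$ with $-z\in\partial(f\circ A)(\hat x)$ and $z_i\in\partial g^{\star\star}(\hat x_i)$ for all $i$. As $h$ is even, we may change column signs so that $z\ge0$. Let $x$ minimize (3) at an open node $\nu$, and put
$$\Delta_i=\tilde g_i^\nu(x_i)-z_ix_i+g^\star(z_i)\ge0.$$
We have $f(Ax)\ge f(A\hat x)-z^{\rm T}(x-\hat x)$ and $g^{\star\star}(\hat x_i)=z_i\hat x_i-g^\star(z_i)$. With Lemma 2, these give
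$$\sum_i\Delta_i\le r^\nu-r<m\lambda.\tag{6}$$

Call $i$ critical if $|z_i-\tau|\le\omega_0$. Recall that $h^\star$ is convex, with $h^\star(0)=0$ and $h^\star(\tau)=\lambda$.

- If $z_i<\tau-\omega_0$, the default is $\mathcal S_0$. When $i\in\mathcal S_1$, we have $\Delta_i\ge\lambda-h^\star(z_i)\ge\lambda\omega_0/\tau$.
- If $z_i>\tau+\omega_0$, the default is $\mathcal S_1$. When $i\in\mathcal S_0$, we have $\Delta_i=h^\star(z_i)-\lambda\ge\lambda\omega_0/\tau$.
- If $i\in\mathcal S_1$ is critical and $x_i\notin I$, then $\Delta_i\ge c_0$ by (5).

By (6), we can take $Q=\lceil m\max(\tau/\omega_0,\lambda/c_0)\rceil$. ∎

We call the indices counted in item b *bad*. Critical indices always receive the default $\mathcal S_0$.

### A.3 Branching on Leverage Scores

The rule below adapts Wynn's greedy construction of D-optimal designs [12]. Its analysis by determinants and dyadic phases is in the spirit of [9]. Here, a selected column may also be discarded by the branch $\mathcal S_0$.

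**Lemma 4.** *Let $0<\ell\le1$. From any node, there is a rule for making successive splits with two properties. Along each branch, it adds to $\mathcal S_1$ a set $\mathcal B$ of at most*
$$K(\ell)=5m\log_2(2m)+10m/\ell$$
*indices. When it stops, every free column can be written $a_j=\sum_{i\in\mathcal B}u_ia_i$ with $\|u\|_2^2\le\ell$.*

We call such a set $\mathcal B$ a *batch of level $\ell$*.

*Proof.* Start from $\mathcal B=\emptyset$. In a first stage, split on a free column farthest from the span $V$ of the columns of $\mathcal B$, until all free columns lie in $V$. This adds $d=\dim V\le m$ indices. If $d=0$, we are done.

In a second stage, let $G=\sum_{i\in\mathcal B}a_ia_i^{\rm T}$, viewed as an operator on $V$. Split on a free index of largest leverage $a_j^{\rm T}G^{-1}a_j$, until all free leverages are at most $\ell$. The leverage is the least squared norm of a representation of $a_j$, which proves the second property.

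Along a branch, the largest free leverage never increases. Adding a column of leverage $l$ multiplies $\det G$ by $1+l$. We count the additions of the second stage in two groups.

*Leverages above $1$.* Take the Gram–Schmidt basis of the first stage, and divide the $s$-th coordinate by the distance achieved by the $s$-th added column. In these coordinates, the first $d$ columns form a triangular matrix with unit diagonal. By the greedy choice, all columns ever added have entries in $[-1,1]$. After $t$ additions of leverage above $1$, Hadamard's inequality gives
$$2^t\le\det G\le(m+t)^m.$$
This fails at $t=\lceil4m\log_2(2m)\rceil$, where $2^{t/m}\ge16m^4>m+t$. There are thus fewer than $4m\log_2(2m)$ such additions.

*Leverages in $(\gamma/2,\gamma]$, with $\gamma\le1$.* These additions are consecutive. Suppose there are $t$ of them, turning $G$ into $G'$. Each has leverage at most $\gamma$ with respect to $G$, so $\operatorname{tr}(G^{-1}G')\le d+t\gamma$. The arithmetic–geometric mean inequality gives
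$$(1+\gamma/2)^t\le\det(G^{-1}G')\le(1+t\gamma/d)^d\le(1+t\gamma/m)^m.$$
With $y=t\gamma/m$, this implies $0.4y\le\log(1+y)$, so $t\le5m/\gamma$. The sum over the values $\gamma=2^{-p}>\ell$, $p\geq 0$, is less than $10m/\ell$. ∎

## Appendix B. Upper Bounds

### B.1 Proof of the First Part of Proposition 1

If $\delta>0$, then $\mu=+\infty$ and $h+\lambda\ge\tau|\cdot|+\delta=g^{\star\star}+\delta$. By Lemma 2, an open node satisfies
$$r+\delta|\mathcal S_1|\le r^\nu<p^\star\le r+m\lambda.$$
Hence $|\mathcal S_1|\le K-1$ at open nodes and $|\mathcal S_1|\le K$ at leaves. Lemma 1 concludes. ∎

### B.2 Proof of Proposition 3

**Constants.** If $\mu=+\infty$, let $I=[0,+\infty)$ and $c=1$, and choose $R>0$ with $e(R)\le\varepsilon/(3m)$. If $\mu<+\infty$, then $\kappa<+\infty$ provides $c>0$ with $\mu+3c\in\operatorname{dom}h$, and we let $I=[0,\mu+c]$ and $R=\mu$. In both cases, $h$ is $\Lambda$-Lipschitz on $I+[-c,c]$ for some $\Lambda$.

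Put $\omega=\varepsilon/(3mR)$. We claim that there are $\varrho>0$ and signs $s(x)\in\{\pm1\}$ such that
$$e(x+s(x)t)\le e(x)+\omega t\qquad\text{for all }x\in I,\ 0\le t\le\varrho.\tag{7}$$
If $\mu=+\infty$, take $s\equiv1$. Otherwise, softness says that a one-sided derivative of $e$ vanishes at $\mu$. The right derivative is right-continuous and the left derivative is left-continuous. Hence $e$ is $\omega$-Lipschitz on some interval $[\xi-\varrho,\xi+\varrho]$. By convexity, (7) holds with $s(x)=1$ for $x\le\xi$ and $s(x)=-1$ for $x>\xi$.

Let $Q$ be given by Lemma 3 and let $L=\lceil R/\varrho\rceil$. Choose $\gamma>0$ with $mR\gamma\le c$ and $\Lambda\sqrt{K(1)}\,mR\gamma\le\varepsilon/3$.

**Branching rule.** Along each branch, we proceed as follows as long as the current node is open.

1. Split on all noncritical indices.
2. Build $Q+1$ successive batches of level $1$.
3. Let $\mathcal F$ be the set of indices still free. Equip the span of their columns with the norm whose unit ball is $\mathcal K=\operatorname{conv}\{\pm a_j:j\in\mathcal F\}$. By the volumetric covering bound, $\mathcal F$ can be partitioned into at most $(1+4/\gamma)^m$ clusters whose columns have diameter at most $\gamma$. In each cluster, split until it has $Q+2mL$ indices in $\mathcal S_1$ or no free index.

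Each leaf has at most $Q+1+(Q+1)K(1)+(Q+2mL)(1+4/\gamma)^m$ non-default indices. By Lemma 1, it remains to show that no node is open once the three steps are complete.

**Rounding.** Suppose that such a node $\nu$ is open, and take $x$ as in Lemma 2. Let $\mathcal J$ be the set of fractional indices with $|x_j|\le R$.

The cluster of any $j\in\mathcal J$ contains at least $2mL$ indices of $\mathcal S_1$ that are not bad. At least $mL$ of them share the same sign $s(x_i)$. Since $|\mathcal J|\le m$, we can select disjoint sets $\mathcal H_j$, each made of $L$ such indices from the cluster of $j$, with common sign $s_j$. Define
$$x_j'=\begin{cases}\mu&\text{if }x_j>0\text{ and }s_j=-1,\\0&\text{otherwise,}\end{cases}\qquad t_j=\frac{x_j-x_j'}L,\qquad x_i'=x_i+t_j\quad(i\in\mathcal H_j).$$
This preserves the sum of the entries over $\{j\}\cup\mathcal H_j$, and $g(x_j')=\tau x_j'$. The new penalty on these entries therefore exceeds their former relaxed penalty by
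$$\sum_{i\in\mathcal H_j}\big(e(x_i+t_j)-e(x_i)\big)-\tau\big(|x_j|-x_j\big).\tag{8}$$
If $x_j>0$, then $t_j$ has sign $s_j$ and $|t_j|\le R/L\le\varrho$, so (8) is at most $\omega R$ by (7). If $x_j<0$, then convexity and $x_i\ge0$ give
$$e(x_i+t_j)-e(x_i)\le e(t_j)-e(0)=h(t_j)+\tau|t_j|\le2\tau|t_j|,$$
so (8) is nonpositive. The total over $\mathcal J$ is at most $\varepsilon/3$.

These changes subtract from $Ax$ the vector
$$\sum_{j\in\mathcal J}t_j\sum_{i\in\mathcal H_j}(a_j-a_i)\ \in\ mR\gamma\,\mathcal K.$$
One of the $Q+1$ batches, say $\mathcal B$, contains no bad index. By Lemma 4, this vector equals $\sum_{i\in\mathcal B}d_ia_i$ with $\|d\|_2\le mR\gamma\le c$. Set $x_i'=x_i+d_i$ on $\mathcal B$ and leave all other entries unchanged. Then $Ax'=Ax$, and this step costs at most $\Lambda\|d\|_1\le\varepsilon/3$.

Fractional indices outside $\mathcal J$ exist only if $\mu=+\infty$. Keeping them costs at most $m\,e(R)\le\varepsilon/3$. Altogether, $p^\star\le P^\nu(x')\le r^\nu+\varepsilon$, so $\nu$ is not open. ∎

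### B.3 Proof of the Upper Bound in Proposition 5

The point $\mu$ is the only zero of $e$. Choose $\varrho,\beta>0$ such that $h$ is $C^2$ with $h''\le\beta$ on $[\mu-2\varrho,\mu+2\varrho]$. Apply Lemma 3 with $I=[\mu-\varrho,\mu+\varrho]$, and put
$$N=\lceil m\max(1,\mu/\varrho)\rceil,\qquad\ell=\frac{8\varepsilon}{\beta\mu^2}.$$
We may assume $\ell\le1$. While the current node is open, split on all noncritical indices, then build $Q+N$ batches of level $\ell$. Each leaf has at most
$$Q+1+(Q+N)K(\ell)=O\big(m^2(1/\varepsilon+\log2m)\big)$$
non-default indices.

Suppose that a node $\nu$ is still open at the end, and take $x$ as in Lemma 2. At least $N$ batches contain no bad index. For each fractional $j$, average the representations of $a_j$ over $N$ such batches. This gives a vector $u^{(j)}$ supported on them, with
$$Au^{(j)}=a_j,\qquad\|u^{(j)}\|_2^2\le\ell/N,\qquad\|u^{(j)}\|_\infty\le1/N.$$

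We now use independent randomized rounding, as in [11]. For each fractional $j$, draw $X_j\in\{0,\mu\operatorname{sign}x_j\}$ with mean $x_j$. Then $\mathbb E\,g(X_j)=g^{\star\star}(x_j)$ and $\operatorname{Var}X_j\le\mu^2/4$. Form $x'$ by replacing each $x_j$ with $X_j$ and adding $d=\sum_j(x_j-X_j)u^{(j)}$. We have
$$Ax'=Ax,\qquad\mathbb E\,d=0,\qquad\|d\|_\infty\le\frac{m\mu}N\le\varrho,\qquad\mathbb E\|d\|_2^2\le\frac{m\mu^2\ell}{4N}\le\frac{\mu^2\ell}4.$$
On the chosen batches, $h(x_i+d_i)\le h(x_i)+h'(x_i)d_i+\frac\beta2d_i^2$. Taking expectations yields
$$p^\star\le\mathbb E\,P^\nu(x')\le r^\nu+\beta\mu^2\ell/8=r^\nu+\varepsilon,$$
a contradiction. Lemma 1 concludes.

For $h(x)=\frac\sigma2x^2$, the quadratic bound holds everywhere and $\mu^2=2\lambda/\sigma$. It then suffices to build one batch from the root. The rounding costs at most $m\lambda\ell/4$, and the choice $\ell=4\varepsilon/(m\lambda)$ gives (4). ∎

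## Appendix C. Lower Bounds

We say that a set $\mathcal S$ of indices is *compatible* with a node if $\mathcal S_1\subseteq\mathcal S$ and $\mathcal S_0\cap\mathcal S=\emptyset$. In any tree, each set is compatible with exactly one leaf.

### C.1 Equality Constraints and the Second Part of Proposition 1

Given a linear system $Bx=b$, let $p_\infty$ and $r_\infty^\nu$ be the values of (1) and (3) with $f(Ax)$ replaced by $\eta(Bx=b)$. In all our constructions $p_\infty$ is finite, hence attained.

**Lemma 5.** *Let $\varepsilon\ge0$ and $p_\infty<+\infty$. For $t$ large enough, the instance $A=tB$, $f=\frac12\|\cdot-tb\|_2^2$ satisfies $p^\star\le p_\infty$, and every node with $r^\nu_\infty<p_\infty-\varepsilon$ is open.*

*Proof.* Clearly $p^\star\le p_\infty$ and $r^\nu\le r_\infty^\nu$. As $t\to\infty$, the minimizers of (1) stay bounded by coercivity, and their limit points solve $Bx=b$. Since $g$ is closed, $p^\star\to p_\infty$. The claim follows because there are finitely many nodes. ∎

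To finish the proof of Proposition 1, choose $B$ and $b_0$ such that any $m$ columns of $[B\ b_0]$ are linearly independent. Let $b=\zeta b_0$ with $\zeta>0$. Every solution has at least $m$ nonzero entries, so $p_\infty\ge m\lambda$.

Take $\zeta$ so small that the solution supported on each $m$-set has $\|x\|_\infty\le\mu$ and $\tau\|x\|_1<\lambda-\varepsilon$. A node compatible with two distinct $m$-sets has $|\mathcal S_1|\le m-1$. Using the solution supported on one of them gives
$$r_\infty^\nu\le(m-1)\lambda+\tau\|x\|_1<p_\infty-\varepsilon.$$
By Lemma 5, a certificate needs a separate leaf for each $m$-set. We note for later use that $p_\infty\le(m+1)\lambda$. ∎

### C.2 Block Instances

The following instances are products of Jeroslow's example [8]. For $\mu<+\infty$ and an integer $k\ge1$, let
$$\gamma_k=\min\Big\{k\,e\big(\mu+\tfrac\mu{2k}\big),\ (k+1)\,e\big(\mu-\tfrac\mu{2k+2}\big)\Big\}.$$

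**Lemma 6.** *If $N\ge2k+1$ and $\varepsilon<m\gamma_k/2$, then $T_\varepsilon(m,mN)\ge\binom Nk^{\lceil m/2\rceil}$. The instance achieving this has $p^\star\le m(k+1)\tau\mu$.*

*Proof.* Divide the variables into $m$ blocks of size $N$, and require each block to sum to $b_0=(k+\frac12)\mu$. By Jensen's inequality, the least cost of a block with $s$ nonzero entries is $\tau b_0+s\,e(b_0/s)$. The function $s\mapsto s\,e(b_0/s)$ is convex, nonnegative and zero at $k+\frac12$. Its minimum over positive integers is therefore $\gamma_k$, attained at some $s\in\{k,k+1\}$ that we now fix. Thus $p_\infty=m(\tau b_0+\gamma_k)$. Using $k+1$ equal entries per block shows that $p_\infty\le m(k+1)\tau\mu$.

Consider the $\binom Ns^m$ sets with $s$ indices in each block, and a node compatible with one of them. Call a block *undecided* if at least two of its $s$-subsets are compatible with the indices fixed in it. Such a block has at most $s-1\le k$ indices in $\mathcal S_1$ and at least $s+1\ge k+1$ indices outside $\mathcal S_0$. It can be filled with $k$ entries equal to $\mu$, including those in $\mathcal S_1$, and one free entry equal to $\mu/2$. Its relaxed cost is then $\tau b_0$. Every other block has relaxed cost at most $\tau b_0+\gamma_k$.

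With $q$ undecided blocks, we get $r^\nu_\infty\le p_\infty-q\gamma_k$. By Lemma 5, a leaf of a certificate has $q<m/2$. It is compatible with at most $\binom Ns^q$ of our sets. Since $\binom Ns\ge\binom Nk$, the result follows. ∎

*Lower bound in Proposition 5.* Each $\gamma_k$ is positive and $k\gamma_k\to\mu^2h''(\mu)/8$. Hence $\gamma_k\ge c_1/k$ for some $c_1>0$. For $\varepsilon\le c_1/4$, apply Lemma 6 with $k=\lfloor c_1m/(4\varepsilon)\rfloor$ and let $N\to\infty$. This gives $\theta_\varepsilon(m)\ge km/2\ge c_1m^2/(16\varepsilon)$. ∎

*Proposition 4 under (R1).* There is $\alpha>0$ with $e(x)\ge\alpha|x-\mu|$ for all $x$, so $\gamma_k\ge\alpha\mu/2$. Apply Lemma 6 with $m=1$, $N=2k+1$ and $\varepsilon_0=\alpha\mu/8$. The bound on $T_{\varepsilon_0}(3,n)$ follows from monotonicity and $\binom{2k+1}k\ge2^k$. ∎

### C.3 Paired Instances and Proof of Proposition 2

Let $E(x)=\sum_{l:\,x_l\ne0}e(x_l)$.

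**Lemma 7.** *Let $k\ge m$. Let $v_1,\dots,v_k\in\mathbb R^m$ have first entry $1$, with any $m$ of them linearly independent. Let $\xi_1,\dots,\xi_k$ be real numbers in $(0,\mu]$. Let $B$ consist of two copies of each $v_i$, and put*
$$b=\sum_i\xi_iv_i+(\zeta,0,\dots,0).$$
*Suppose that, for every $\zeta>0$, all solutions of $Bx=b$ satisfy $E(x)>\sum_ie(\xi_i)+\varepsilon$. Then $T_\varepsilon(m,2k)\ge2^{k-m+1}$.*

*Proof.* Take $\zeta$ so small that the coefficients of $(\zeta,0,\dots,0)$ in any $m$ of the vectors $v_i$ have magnitude at most $\min_i\xi_i$. Consider the $2^k$ sets containing one index from each pair of copies. Let $\nu$ be compatible with such a set $\mathcal S$, and suppose that $m$ pairs are entirely free at $\nu$.

In each other pair $i$, put $\xi_i$ on the index belonging to $\mathcal S$ and $0$ on its copy. The system then prescribes a total in $[0,2\xi_i]$ for each of the $m$ free pairs. Dividing it equally gives entries in $[0,\mu]$. Hence $r_\infty^\nu\le\tau b_1+\sum_ie(\xi_i)$.

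On the other hand, the first row gives $p_\infty=\tau b_1+\min_{Bx=b}E(x)$. So $r_\infty^\nu<p_\infty-\varepsilon$, and $\nu$ is open by Lemma 5. A leaf of a certificate is therefore compatible with at most $2^{m-1}$ of the $2^k$ sets. ∎

We now prove Proposition 2. Assume $\delta=0$. The bound is trivial for $n<8$, so let $k=\lfloor n/2\rfloor\ge4$ and $\rho=1/(8k)$.

**Construction.** The function $h^\star$ is continuous on $[0,\tau]$, smaller than $\lambda$ on $[0,\tau)$, and equal to $\lambda$ at $\tau$. We choose points $z_1<\dots<z_k$ of $(0,\tau)$ at which it is differentiable, and set
$$\xi_i=(h^\star)'(z_i),\qquad w_i=\lambda-h^\star(z_i)>0,\qquad D_i(x)=h(x)-z_ix+h^\star(z_i).$$
Each $D_i$ is closed, convex and nonnegative, with $\xi_i$ as its only zero. Its sublevel sets therefore shrink to $\{\xi_i\}$. Moreover, $w_j\to0$ as $z_j\uparrow\tau$. We can thus choose the points successively so that $kw_1<\lambda$ and, for all $i<j$,
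$$kw_j<w_i,\qquad D_i(x)\le kw_j\ \Longrightarrow\ |x/\xi_i-1|\le\rho^{2k+1}.\tag{9}$$
Here $\xi_i>0$ because $h^\star(z_i)>0$, and $\xi_i\le\mu$ by monotonicity of $\partial h^\star$. Note the identity
$$e(x)=D_i(x)+w_i-(\tau-z_i)x.\tag{10}$$

Define
$$v_i=\big(1,\ \tau-z_i,\ s_i/\xi_i,\ s_i^2/\xi_i\big),\qquad s_i\in[\rho^i,2\rho^i].$$
The determinant of $v_{i_1},\dots,v_{i_4}$ is a polynomial in the $s_i$. The coefficient of $s_{i_1}s_{i_2}^2$ is $\pm(z_{i_3}-z_{i_4})/(\xi_{i_1}\xi_{i_2})\ne0$. A generic choice of the $s_i$ thus makes any four vectors independent.

**Verification.** We check the hypothesis of Lemma 7 with $\varepsilon=0$. Suppose that $Bx=b$ and $E(x)\le\sum_ie(\xi_i)$. By (10), $E(x)\le kw_1<\lambda$, so $x\ge0$.

Let $n_i\in\{0,1,2\}$ be the number of nonzero entries in pair $i$, and write their sum as $\xi_i(1+y_i)$, with $y_i\ge-1$. The four rows read
$$\sum_i\xi_iy_i=\zeta,\qquad\sum_i(\tau-z_i)\xi_iy_i=0,\qquad\sum_is_iy_i=\sum_is_i^2y_i=0.$$
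The second row and (10) give
$$0\ge E(x)-\sum_ie(\xi_i)=\sum_i\Big[(n_i-1)w_i+\sum_{\substack{l\text{ in pair }i\\x_l\ne0}}D_i(x_l)\Big].\tag{11}$$
If every $n_i\ge1$, then (11) forces $n_i=1$ and $y_i=0$ for all $i$, contradicting the first row.

Let $j$ be the first index with $n_j=0$, so that $y_j=-1$. The brackets in (11) are nonnegative for $i<j$ and at least $-w_j$ for $i\ge j$. Each bracket with $i<j$ is therefore at most $kw_j$. By (9), $n_i=1$ and $|y_i|\le\rho^{2k+1}\le\rho s_j^2$ for all $i<j$.

Put $\pi(s)=s(s_j-2s)$. The last two rows give $\sum_iy_i\pi(s_i)=0$. However:

- $y_j\pi(s_j)=s_j^2$;
- for $i<j$, we have $|\pi(s_i)|\le1$, so $y_i\pi(s_i)\ge-\rho s_j^2$;
- for $i>j$, we have $0\le\pi(s_i)\le2\rho s_j^2$, so $y_i\pi(s_i)\ge-2\rho s_j^2$.

The sum is at least $(1-2k\rho)s_j^2>0$, a contradiction. Lemma 7 yields $T_0(4,2k)\ge2^{k-3}$. ∎

### C.4 Proof of Proposition 4 under (R2)

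Here $\operatorname{dom}h=[-\mu,\mu]$. By continuity, there are $\gamma\in(0,1)$ and $\varepsilon_0>0$ with $e((1+\gamma)\mu/2)>\varepsilon_0$. For $k\ge3$, take
$$\xi_i=\mu,\qquad v_i=(1,s_i,s_i^2),\qquad s_i=\Big(\frac\gamma{4k}\Big)^i.$$
Any three of these vectors are independent, and $e(\xi_i)=0$.

Suppose that the system of Lemma 7 has a solution with $E(x)\le\varepsilon_0$. All its nonzero entries lie in $((1+\gamma)\mu/2,\mu]$. Writing the sum over pair $i$ as $\mu(1+y_i)$, we get $y_i\in[-1,0]\cup[\gamma,1]$. The first row gives $\sum_iy_i>0$, so there is a first index $j$ with $y_j\ge\gamma$.

Put $\pi(s)=s(2s_j-s)$. The last two rows give $\sum_iy_i\pi(s_i)=0$. The term $j$ is at least $\gamma s_j^2$. The terms $i<j$ are nonnegative, because $y_i\le0$ and $\pi(s_i)<0$. Each term $i>j$ has magnitude at most $2s_is_j\le\gamma s_j^2/(2k)$. The sum is positive, a contradiction. Lemma 7 yields $T_{\varepsilon_0}(3,2k)\ge2^{k-2}$. ∎

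## Appendix D. Proof of Proposition 6

On a given instance, the relative tolerance $\varepsilon$ is the absolute tolerance $\varepsilon p^\star$.

**Upper bounds.** Since $f\ge0$, an open node satisfies $\lambda|\mathcal S_1|\le r^\nu<p^\star$. By Lemma 2, open nodes exist only if $\varepsilon p^\star<m\lambda$. They therefore have $|\mathcal S_1|<m/\varepsilon$, and Lemma 1 gives the general bound. The linear case follows from Proposition 1.

Under the hypotheses of Proposition 5, we distinguish two cases. If $p^\star\le m/\sqrt\varepsilon$, open nodes have $|\mathcal S_1|<m/(\lambda\sqrt\varepsilon)$. Otherwise, the absolute tolerance exceeds $m\sqrt\varepsilon$, and Proposition 5 gives the exponent $C(m/\sqrt\varepsilon+m^2\log2m)$. Both exponents are $O(m/\sqrt\varepsilon)$ for small $\varepsilon$.

**Lower bounds.** The instance of Appendix C.1 built for the absolute tolerance $\lambda/2$ has $p^\star\le(m+1)\lambda$. It therefore needs $\binom nm$ leaves whenever $\varepsilon\le1/(2m+2)$.

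By Lemma 6, we have $\theta^{\rm rel}_\varepsilon(m)\ge km/2$ whenever $2\varepsilon(k+1)\tau\mu<\gamma_k$. Under the hypotheses of Proposition 5, $\gamma_k\ge c_1/k$, so $k$ can be taken of order $1/\sqrt\varepsilon$. Under (R1), $\gamma_k\ge\alpha\mu/2$, so $k$ can be taken of order $1/\varepsilon$. ∎
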